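# Matching Upper and Lower Bounds on the ML Decoding Error Probability of Spinal Codes over Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine the ensemble-average block error rate (BLER) $P_e$ of Spinal codes under maximum-likelihood (ML) decoding to within a factor $4/3$. The setting is flat fast fading, perfect channel knowledge at the receiver, and ideal collision-free hashing. We construct a quantity $\Phi(1/2)$ from conditional pairwise error probabilities and prove that $\frac34\Phi(1/2)\le P_e\le\Phi(1/2)$ for all code parameters, fading laws and signal-to-noise ratios (SNRs). Neither constant can be improved. For segments of $k\ge3$ bits, a sharper form of our upper bound and a closed-form relaxation of it are both strictly smaller than the refined bound of Li, Chen, Wu, Lee and Sun. Suppose that the per-pass rate lies strictly between the cutoff rate and the mutual information, that the number $J$ of tail symbols is large, and that the message is long compared with $J$. Then their bound equals $1$, while we show that $P_e$ has exact order $J^{-\rho/2}e^{-JE_0(\rho)}$ for an explicit $\rho$. We also prove that tail transmission minimizes the BLER itself. Finally, we bound the effect of a finite hash length for ideal encoders that use the segment index as an input.

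**Index Terms**—Spinal codes, block error rate, fading channels, ML decoding, ensemble tightness, finite block length.

## I. Introduction

### A. Background

Spinal codes [2] are rateless codes that pass the segments of a message through a hash function and generate channel symbols from the hash values. They achieve capacity on the binary symmetric and Gaussian channels [3]. Choosing their parameters for a target reliability requires BLER estimates whose accuracy is known at finite block length.

### B. Related Works and Motivations

Upper bounds on the BLER were derived in [4], [5] for channels without fading and in [6] for real fading channels. Li, Chen, Wu, Lee and Sun [1, Theorem 3] gave a unified bound for real and complex fading. It was later used to approximate the error floor [7]. The bound of [1] rests on a union bound applied after averaging over the channel. Its accuracy is checked there by simulation, and no lower bound is given.

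With ideal hashing, a Spinal code is a random tree code. Massey [8] and Johannesson [9] proved upper bounds for such codes that decay exponentially in the tail length. Bacinoglu [10] gave a finite-length upper bound under sequential decoding. For independent codewords, the random coding union bound [11] and its refinements for ties [12], [13] describe the ensemble error accurately. The usual proof of this accuracy does not extend to trees, because wrong codewords share symbols.

To our knowledge, no earlier bound in terms of pairwise error probabilities is known to be within a universal factor of the BLER of Spinal codes or random tree codes. This paper gives one.

### C. Main Results and Contributions

**Theory.** Theorem 2 bounds the BLER from both sides with ratio at most $4/3$. Theorem 3 shows that the new upper bound is strictly below that of [1] when $k\ge3$. For $k\le2$ we prove this comparison only up to a second-order term, although Theorem 2 itself holds for every $k$. Theorem 4 gives the exact order of the BLER in a regime where the bound of [1] equals $1$.

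**Optimization.** It is shown in [1] that tail transmission minimizes the upper bound derived there. Theorem 5 proves that it minimizes the true BLER. Theorem 6 treats a finite hash length for index-dependent encoders.

Several tools come from the theory of random trees. The recursion in Theorem 1 is the standard one for the maximum of a branching random walk. We follow it along the transmitted path, in the spirit of the size-biasing method of Lyons, Pemantle and Peres [16]. Lyons [14] and Marchal [15] gave two-sided bounds on the survival probability of percolation on a tree. Our problem requires a different estimate, namely of the gap between that probability and its first-moment bound. Lemma 2 is a version of a known domination principle for trees [17].

### D. Notations

We write $(x)_+=\max\{x,0\}$, and $\mathbf 1\{\cdot\}$ denotes an indicator. Rates are in nats. The letter $C$ denotes a finite constant that may change from line to line.

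## II. Preliminaries

### A. Encoding Process of Spinal Codes

A uniform $n$-bit message $\mathbf M$ is divided into $d=n/k$ segments $\mathbf m_i$ of $k$ bits. The encoder computes $v$-bit spine values $\mathbf s_i=\mathcal H(\mathbf s_{i-1},\mathbf m_i)$. A random number generator (RNG) seeded with $\mathbf s_i$ produces $\ell_i\ge1$ symbols in $\{0,1\}^c$, and a map $\mathrm f$ sends them to the constellation $\Psi$. Put
$$
B=2^k,\qquad L_a=\sum_{i=a}^d\ell_i,\qquad M_a=(B-1)B^{d-a}.
$$
Thus $M_a$ messages first differ from a given message in segment $a$.

As in [1], we take $v\gg0$. Precisely, we study the *ideal ensemble*, in which the symbols attached to all prefixes $(\mathbf m_1,\dots,\mathbf m_i)$ are independent and uniform. We write $P_e$ for its average BLER under ML decoding.

If $\mathcal H$ and the RNG are uniformly random functions, the encoder can be coupled with this ensemble unless two of the fewer than $2^{n+1}$ prefixes share a spine value. The two BLERs therefore differ by at most $2^{2n+1-v}$. The argument of [1] uses only the joint law of two codewords of the ensemble. Corollary 1 includes an upper bound under that weaker assumption.

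### B. Channel Model

A symbol $x$ is received as $y=h\,\mathrm f(x)+z$. The gains $h$ are independent copies of $H$ and are known to the receiver. The noise is independent, with law $\mathcal{CN}(0,\sigma^2)$ in the complex case ($\gamma=1$) and $\mathcal N(0,\sigma^2)$ in the real case ($\gamma=2$). For an output $Y=(h,y)$, define the normalized likelihood
$$
w(x,Y)=\frac{\exp\{-|y-h\mathrm f(x)|^2/(\gamma\sigma^2)\}}{2^{-c}\sum_{x'}\exp\{-|y-h\mathrm f(x')|^2/(\gamma\sigma^2)\}} .
$$
Let $\mathbf Y$ collect all outputs. For a block $\mathbf x$ of $\ell_i$ symbols, $w_i(\mathbf x)$ is the product of $w$ over the channel uses of segment $i$. The likelihood $\Lambda(\mathbf M)$ is the product of the $w_i$ along the codeword of $\mathbf M$.

## III. An Exact Expression for the BLER

Let $\mathbb E^\circ$ and $\Pr^\circ$ refer to the experiment in which $\mathbf Y$ keeps its marginal law but is independent of the code. Given the code and the message, the true output law has density $\Lambda(\mathbf M)$ with respect to this marginal. Hence, whatever the rule for ties,
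$$
1-P_e=2^{-n}\,\mathbb E^\circ\max_{\mathbf M}\Lambda(\mathbf M).\tag{1}
$$

For fixed $\mathbf Y$ and $t>0$, define $\mathcal K_a g(t)=2^{-c\ell_a}\sum_{\mathbf x}g(t/w_a(\mathbf x))$. Starting from $G_{d+1}(t)=S_{d+1}(t)=\mathbf 1\{t<1\}$, set
$$
G_a=\mathcal K_aG_{a+1},\qquad S_a=1-(1-\mathcal K_aS_{a+1})^B .\tag{2}
$$

**Theorem 1.** *For the ideal ensemble, $P_e=1-2^{-n}\,\mathbb E\int_0^\infty S_1(t)\,dt$.*

*Proof.* Work under $\Pr^\circ$ given $\mathbf Y$, and fix a prefix of length $a-1$. Then $G_a(t)$ is the probability that one given continuation has $\prod_{i\ge a}w_i>t$. The $B$ subtrees of the prefix are independent. By backward induction, $S_a(t)$ is therefore the probability that at least one continuation has this property. So $S_1(t)=\Pr^\circ(\max\Lambda>t\mid\mathbf Y)$, and (1) gives the claim. ∎

This description and the union bound also give
$$
0\le S_a\le B^{d-a+1}G_a.\tag{3}
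$$
The recursion for $S_a$ is nonlinear and hard to estimate. The next section replaces it by the pairwise quantities $G_a$.

## IV. Two-Sided Bound

### A. Main Result

Let $\mathbf X=(\mathbf X_1,\dots,\mathbf X_d)$ be the transmitted blocks, and let $U$ be uniform on $(0,1)$ and independent of everything else. Define
$$
T_a=U\prod_{i=a}^d w_i(\mathbf X_i),\qquad q_a=G_a(T_a),\qquad p_a=B^{d-a}q_a .
$$
Thus $q_a$ is a conditional pairwise error probability. Given $(\mathbf X,\mathbf Y,U)$, it is the probability that a fresh uniform word on segments $a,\dots,d$ has likelihood more than $U$ times that of the transmitted word. For $s\in[0,1]$, put
$$
\Phi(s)=1-\mathbb E\prod_{a=1}^d(1-sp_a)_+^{B-1}.
$$

**Theorem 2** (Two-Sided Bound). *Consider the ideal ensemble with arbitrary $n,k,c,\Psi,\ell_1,\dots,\ell_d$, an arbitrary fading law, and $\sigma>0$. For every $s\in[0,1]$,*
$$
\Big(1-\frac s2\Big)\Phi(s)\ \le\ P_e\ \le\ P_e^{\rm U}:=\int_0^1\Phi(u)\,du\ \le\ \Phi(1/2).\tag{4}
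$$
*In particular,*
$$
\tfrac34\,\Phi(1/2)\le P_e\le\Phi(1/2),\tag{5}
$$
*and neither constant in (5) can be improved.*

The proof is in Section IV-C. It does not use the Gaussian form of $w$, so (4) holds for every memoryless channel with positive transition densities.

A simpler bound uses only the weighted sum $\mu=\sum_aM_aq_a=(B-1)\sum_ap_a$.

**Corollary 1.** *For the ideal ensemble,*
$$
\tfrac12\mathbb E[1-e^{-\mu}]\le P_e\le\mathbb E\min\{1,\mu/2\}\le2.11\,P_e .\tag{6}
$$
*The middle inequality also holds for any ensemble in which each pair of codewords has the same joint law as in the ideal ensemble.*

*Proof.* We have $\Phi(s)\ge\mathbb E[1-e^{-s\mu}]$. The first inequality is then (4) with $s=1$. The last follows from (5), from $(1-e^{-1})\min\{1,x\}\le1-e^{-x}$, and from $4/(3(1-e^{-1}))<2.11$.

For the middle inequality, let $N_t$ count the messages with $\Lambda>t$. Then $\max\Lambda=\sum_{\mathbf M}\int_0^{\Lambda(\mathbf M)}dt/N_t$. So (1) gives $P_e=\mathbb E[1-1/N]$, where $N=N_{T_1}\ge1$. Now $1-1/N\le\min\{1,(N-1)/2\}$, and the pairwise laws give $\mathbb E[N-1\mid\mathbf X,\mathbf Y,U]=\mu$. Jensen's inequality finishes the proof. ∎

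### B. Comparison with the Earlier Bound

Let $P_2(L)$ be the ML error probability for two independent uniform codewords of length $L$. Given the gains and the codewords, this probability is $Q(\|\mathbf v\|/(\sqrt{2\gamma}\,\sigma))$, where $\mathbf v$ is the difference of the faded codewords. As in [1], Craig's formula $Q(x)=\frac1\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\theta)}d\theta$ gives
$$
P_2(L)=\frac1\pi\int_0^{\pi/2}\beta(\theta)^L\,d\theta,\qquad
\beta(\theta)=2^{-2c}\sum_{x,x'}\mathbb E\exp\Big\{-\frac{|H(\mathrm f(x)-\mathrm f(x'))|^2}{4\gamma\sigma^2\sin^2\theta}\Big\}.\tag{7}
$$
The bound of [1, Theorem 3] is
$$
P_e^{\rm Spinal}=1-\prod_{a=1}^d\big(1-M_a\mathscr F(L_a)\big)_+ ,
$$
where $\mathscr F(L)$ is a right Riemann sum for the integral in (7). Since $\beta$ is nondecreasing, $\mathscr F\ge P_2$. Define
$$
\Sigma=\sum_{a=1}^dM_aP_2(L_a),\qquad
\varphi_k(x)=1-\int_0^1\Big(1-\frac{2sx}{B-1}\Big)_+^{B-1}ds .
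$$
With $z=2x/(B-1)$, this equals $\varphi_k(x)=1-\big(1-(1-z)_+^B\big)/(Bz)$.

**Theorem 3.** *For every $k$,*
$$
P_e^{\rm U}\le\varphi_k(\Sigma)\le\min\{1,\Sigma\}\qquad\text{and}\qquad 1-e^{-\Sigma}<P_e^{\rm Spinal}.
$$
*If $k\ge3$, then $P_e^{\rm U}\le\varphi_k(\Sigma)\le1-e^{-\Sigma}<P_e^{\rm Spinal}$.*

*Proof.* Let $\Lambda,\Lambda'$ be the likelihoods of two independent words on segments $a,\dots,d$. Integrating over $U$ and applying (1) to the two-word code, we get
$$
\mathbb Eq_a=\mathbb E\min\{1,\Lambda'/\Lambda\}=\mathbb E^\circ\min\{\Lambda,\Lambda'\}=2P_2(L_a).
$$
Hence $\mathbb E\mu=2\Sigma$. Next,
$$
\prod_a(1-sp_a)_+^{B-1}\ge\Big(1-\frac{s\mu}{B-1}\Big)_+^{B-1},
$$
and the right side is convex in $\mu$. Jensen's inequality gives $P_e^{\rm U}\le\varphi_k(\Sigma)$. Bernoulli's inequality gives $\varphi_k(\Sigma)\le\Sigma$. The comparison with $P_e^{\rm Spinal}$ follows from $(1-x)_+<e^{-x}$ for $x>0$. Appendix A proves that $\varphi_k(x)\le1-e^{-x}$ for $k\ge3$. ∎

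**Remark 1.** Evaluating $\varphi_k(\Sigma)$ needs only the function $\beta$, which is given in closed form for Rayleigh, Nakagami and Rician fading in [1, Section V]. For $k\le2$, Theorem 3 gives $P_e^{\rm U}<-\ln(1-P_e^{\rm Spinal})$. We do not claim $P_e^{\rm U}\le P_e^{\rm Spinal}$ in that case.

### C. Proof of Theorem 2

The proof turns (2) into a scalar recursion along the transmitted path. Jensen's inequality then bounds this recursion from one side, and a tangent line bounds it from the other.

*1) The recursion along the transmitted path.* Given $\mathbf Y$, the blocks $\mathbf X_i$ are independent with probabilities $2^{-c\ell_i}w_i(\mathbf x)$. Therefore $(T_1,\mathbf X)$ has conditional density
$$
2^{-cL_1}\,\mathbf 1\Big\{0<t<\prod_iw_i(\mathbf x_i)\Big\}.
$$
Summing over $\mathbf x_a,\dots,\mathbf x_d$ shows that $(T_1,\mathbf X_1,\dots,\mathbf X_{a-1})$ has conditional density
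$$
2^{-c(L_1-L_a)}\,G_a\Big(t\Big/\prod_{i<a}w_i(\mathbf x_i)\Big).\tag{8}
$$
In particular, $G_a(T_a)>0$ almost surely.

Let $\mathcal F_a=\sigma(\mathbf Y,T_1,\mathbf X_1,\dots,\mathbf X_{a-1})$. These $\sigma$-fields increase with $a$. Both $T_a=T_1/\prod_{i<a}w_i(\mathbf X_i)$ and $p_a$ are $\mathcal F_a$-measurable. Dividing consecutive densities (8) gives
$$
\Pr(\mathbf X_a=\mathbf x\mid\mathcal F_a)=2^{-c\ell_a}\,\frac{G_{a+1}(T_a/w_a(\mathbf x))}{G_a(T_a)} .\tag{9}
$$

Put $T_{d+1}=U$ and define
$$
V_a=\frac{S_a(T_a)}{B^{d-a+1}G_a(T_a)},\qquad 1\le a\le d+1 .
$$
Then $V_{d+1}=1$, and $0\le V_a\le1$ by (3). Given $\mathbf Y$, the variable $T_1$ has density $G_1$. Theorem 1 therefore yields
$$
\mathbb EV_1=1-P_e .\tag{10}
$$
By (3), $S_{a+1}$ vanishes wherever $G_{a+1}$ does. So (9) gives
$$
\mathbb E[V_{a+1}\mid\mathcal F_a]=\mathcal K_aS_{a+1}(T_a)/p_a .
$$

Now set
$$
r_a(u)=(1-up_a)_+^{B-1},\qquad g_a(z)=\int_0^zr_a(u)\,du .
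$$
When $zp_a\le1$, we have $g_a(z)=\big(1-(1-zp_a)^B\big)/(Bp_a)$. Since $V_a=S_a(T_a)/(Bp_a)$ and $\mathcal K_aS_{a+1}\le1$, the recursion (2) becomes
$$
V_a=g_a\big(\mathbb E[V_{a+1}\mid\mathcal F_a]\big).\tag{11}
$$
The function $r_a$ is nonnegative, nonincreasing and convex, with $r_a(0)=1$. Hence $g_a$ is nondecreasing and concave.

*2) The upper bound.* Put $\Gamma_a(u)=\prod_{b\ge a}r_b(u)$, with $\Gamma_{d+1}=1$, and let $F_a(z)=\int_0^z\Gamma_a(u)\,du$. Since $F_{a+1}(u)\le u$, a change of variables gives
$$
g_a(F_{a+1}(1))=\int_0^1r_a(F_{a+1}(u))\,\Gamma_{a+1}(u)\,du\ge F_a(1).
$$
We claim that $V_a\ge\mathbb E[F_a(1)\mid\mathcal F_a]$. This holds for $a=d+1$. If it holds for $a+1$, then (11) and the conditional Jensen inequality give
$$
V_a\ge g_a\big(\mathbb E[F_{a+1}(1)\mid\mathcal F_a]\big)\ge\mathbb E\big[g_a(F_{a+1}(1))\mid\mathcal F_a\big]\ge\mathbb E[F_a(1)\mid\mathcal F_a].
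$$
Taking $a=1$ and using (10) proves $P_e\le P_e^{\rm U}$.

A product of nonnegative, nonincreasing, convex functions is convex. So $\Gamma_1$ is convex, $\Phi$ is concave, and $P_e^{\rm U}\le\Phi(1/2)$.

*3) The lower bound.* Fix $s\in[0,1]$. Convexity of $r_a$ gives $g_a(s)\le\frac s2(1+r_a(s))$. Concavity of $g_a$ then gives, for all $z\ge0$,
$$
g_a(z)\le g_a(s)+r_a(s)(z-s)\le\frac s2+r_a(s)\Big(z-\frac s2\Big).
$$
By (11),
$$
V_a-\frac s2\le r_a(s)\,\mathbb E\Big[V_{a+1}-\frac s2\,\Big|\,\mathcal F_a\Big].
$$
The factor $r_a(s)$ is nonnegative and $\mathcal F_a$-measurable, so this inequality can be iterated over $a=1,\dots,d$. We obtain
$$
\mathbb EV_1-\frac s2\le\Big(1-\frac s2\Big)\mathbb E\,\Gamma_1(s).
$$
By (10), this is $P_e\ge(1-s/2)\Phi(s)$. The choice $s=1/2$ gives (5).

*4) Sharpness.* Take $k=1$ and $H\equiv0$. Then $w\equiv1$, $q_a=1$ and $P_e=1-2^{-n}$. For $n=1$, we have $\Phi(1/2)=1/2=P_e$. For $n=2$, we have $p_1=2$, so $\Phi(1/2)=1$ while $P_e=3/4$. ∎

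## V. Case Studies and Explicit Bounds

### A. The Error Floor

The floor formula of [7] is the noiseless limit of $P_e^{\rm Spinal}$. The exact floor is given by a scalar version of (2).

**Proposition 1.** *Suppose that $\mathrm f$ is injective and $\Pr(H=0)=0$. Let $u_{d+1}=1$ and $u_a=1-(1-2^{-c\ell_a}u_{a+1})^B$. Then $P_e\to1-2^{cL_1-n}u_1$ as $\sigma\to0$.*

*Proof.* For each of the finitely many codebooks, the probability of correct decoding tends to $2^{-n}$ times the number of distinct codewords. As in Theorem 1, $u_1$ is the probability that a given word is a codeword. The expected number of distinct codewords is thus $2^{cL_1}u_1$. ∎

### B. Long Messages with Tail Symbols

In this subsection, assume that $\Pr(H\ne0)>0$ and that $\Psi$ has at least two points. For $\rho\ge0$, let $\eta=1/(1+\rho)$ and define
$$
\phi(Y)=2^{-c}\sum_xw(x,Y)^\eta,\qquad
\imath(x,Y)=\ln\frac{w(x,Y)^\eta}{\phi(Y)},\qquad
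E_0(\rho)=-\ln\mathbb E\,\phi(Y)^{1+\rho}.
$$
Here $E_0$ is Gallager's function [18] for uniform input. The quantity $\phi^{1+\rho}$ is a power mean of $w(\cdot,Y)$, which is nonconstant with positive probability. Hence $E_0$ is continuous and strictly increasing. Its slope at $0$ is the mutual information $I$ under uniform input. The cutoff rate is $R_0=E_0(1)=-\ln\beta(\pi/2)$.

For a transmitted symbol $X$ with output $Y$, the definitions give
$$
2^{-c}\sum_xe^{\imath(x,Y)}=1,\qquad \mathbb Ee^{-\rho\imath(X,Y)}=e^{-E_0(\rho)} .\tag{12}
$$
Let $\imath_a$ be the sum of $\imath$ over the transmitted symbols of segments $a,\dots,d$. Let $\imath_a'$ be the same sum for fresh uniform symbols.

**Lemma 1.** *For $\rho>0$, we have $\mathbb Eq_a^\rho\le(1+\rho)e^{-L_aE_0(\rho)}$.*

*Proof.* By Markov's inequality and (12),
$$
q_a=\Pr(\imath_a'>\imath_a+\eta\ln U\mid\mathbf X,\mathbf Y,U)\le U^{-\eta}e^{-\imath_a}.
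$$
Raise this to the power $\rho$, and use (12) and $\mathbb EU^{-\rho\eta}=1+\rho$. ∎

Now send $\ell$ full passes and $J$ further symbols from the last spine value. That is, $\ell_i=\ell$ for $i<d$ and $\ell_d=\ell+J$. The per-pass rate is $R=(k\ln2)/\ell$.

**Theorem 4.** *Fix $k,\ell,\Psi$ and the channel, and consider the ideal ensemble.*

*(i) If $R<R_0$, then $P_e/\Sigma\to1$ as $J\to\infty$, uniformly in $n$.*

*(ii) If $R_0<R<I$, let $\rho\in(0,1)$ solve $E_0(\rho)=\rho R$. There are positive constants $C_1,C_2,C_3$ such that, for all $J\ge C_3$ and $n/k\ge C_3J$,*
$$
C_1J^{-\rho/2}e^{-JE_0(\rho)}\le P_e\le C_2J^{-\rho/2}e^{-JE_0(\rho)},\qquad\text{while}\qquad P_e^{\rm Spinal}=1 .
$$
*The upper bound holds for all $n$ and all $J\ge1$.*

The proof is in Appendix B. The root $\rho$ exists by continuity of $E_0(\rho)/\rho$. The exponent in (ii) is the classical one for tree and trellis codes [8], [9]. The theorem adds the power of $J$ and the matching lower bound.

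## VI. Optimal Transmission Scheme under ML Decoding

This section and the next both use the following comparison.

**Lemma 2.** *Let $\mathcal M$ be a finite set. For each of finitely many indices $r$, partition some subset of $\mathcal M$ into cells. Attach independent positive random variables to the cells, with a law depending only on $r$. Let $\Lambda(m)$ be the product of the variables of the cells containing $m$. Let each $\mathcal J_m$ be an interval $(0,t_m)$ or $(0,t_m]$. Then*
$$
\Pr\big(\Lambda(m)\in\mathcal J_m\text{ for all }m\big)
$$
*does not increase when the partitions are refined.*

*Proof.* It suffices to split one cell in two. Condition on the variables of all other cells. The constraints from the two parts confine the remaining variable to two nested intervals, of probabilities $\alpha$ and $\alpha'$. Splitting replaces the factor $\min\{\alpha,\alpha'\}$ by $\alpha\alpha'$. ∎

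**Theorem 5.** *Consider the ideal ensemble. If two transmission patterns satisfy $L_1=L_1'$ and $L_a\le L_a'$ for all $a$, then $P_e'\le P_e$. In particular, for a given total length and given lower limits on the $\ell_i$, the BLER is minimized by drawing all spare symbols from the last spine value.*

*Proof.* Number the channel uses in decreasing order of their segment index. Use $r$ has index at least $a$ exactly when $r\le L_a$. So its index in the second pattern is at least its index in the first.

At use $r$, the messages are partitioned by their prefixes up to that index. The second pattern therefore refines every partition. By Lemma 2, $\Pr^\circ(\max\Lambda\le t\mid\mathbf Y)$ does not increase for any $t$. Now apply (1). ∎

## VII. Finite Hash Length

The coupling in Section II needs $v>2n$. Much shorter spine values suffice if the hash function and the RNG also take the segment index as an input.

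**Theorem 6.** *Suppose that the hash functions and RNGs of the $d$ segments are independent uniformly random functions. Let $P_e^{(v)}$ be the resulting average BLER. For every $v\ge1$ and $\rho\in(0,1]$,*
$$
P_e\le P_e^{(v)}\le P_e+\sum_{1\le a\le b\le d}2^{\rho(k(b-a+1)-v)}e^{-(L_a-L_b)E_0(\rho)} .\tag{13}
$$

The proof is in Appendix C. For this encoder, the lower bounds of Theorem 2 thus hold for every $v$.

Suppose that all $\ell_i\ge\ell$ and $(k\ln2)/\ell<I$. Then $\lambda=B^\rho e^{-\ell E_0(\rho)}<1$ for small $\rho$, and the sum in (13) is at most $d\,2^{-\rho(v-k)}/(1-\lambda)$. So, for a fixed channel and fixed $k$ and $\ell$, a hash length $v=O(\log(n/\epsilon))$ changes the BLER by at most $\epsilon$.

## VIII. Numerical Examples

In the noiseless limit of Proposition 1, $q_a\to2^{-cL_a}$, and every quantity can be evaluated directly. The table takes $n=8$ and $c\ell_i=4$ for all $i$. Its lower bound is the larger of the cases $s=1/2$ and $s=1$ of (4). No simulation is involved.

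| $k$ | Lower bound | Exact $P_e$ | $P_e^{\rm U}$ | $\Phi(1/2)$ | $P_e^{\rm Spinal}$ |
|---|---|---|---|---|---|
| 2 | 0.113 | 0.115 | 0.117 | 0.118 | 0.121 |
| 4 | 0.461 | 0.518 | 0.554 | 0.614 | 0.718 |

## IX. Conclusion

Under ideal hashing and perfect channel knowledge, conditional pairwise error probabilities determine the ML error probability of Spinal codes to within a factor $4/3$. This gives the exact order of the BLER for long messages with tail symbols at rates between the cutoff rate and the mutual information. We have not treated the boundary rates $R=R_0$ and $R=I$. We also leave open a constant-factor bound for hash lengths so short that collisions cause most errors.

## Appendix A: Proof that $\varphi_k(x)\le1-e^{-x}$ for $k\ge3$

The quantity $(1-y/m)_+^m$ is nondecreasing in $m$, and $B-1\ge4$. With $z=x/2$, it therefore suffices to prove
$$
\int_0^1(1-sz)_+^4\,ds\ge e^{-2z}.
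$$
For $z\ge1$, the left side is $1/(5z)$, and $e^{2z}\ge2ez>5z$.

For $0\le z\le1$, the left side is $1-2z+2z^2-z^3+z^4/5$. The Taylor polynomial of degree six is an upper bound for $e^{-2z}$. Subtracting it leaves
$$
\frac{z^3}{45}\,(15-21z+12z^2-4z^3).
$$
The cubic factor has derivative $-9-12(1-z)^2<0$ and equals $2$ at $z=1$. It is therefore positive on $[0,1]$. ∎

## Appendix B: Proof of Theorem 4

Write $j=d-a+1$, so that $L_a=J+j\ell$ and $B^j/2\le M_a\le B^j$. Constants do not depend on $n$ or $J$. Since $\beta$ is continuous and nondecreasing, (7) shows that for every $R'>R_0$ there is $c'>0$ with
$$
P_2(L)\ge c'e^{-LR'}\quad\text{for all }L.\tag{14}
$$

### A. Part (i)

Choose $\rho\in(1,2]$ with $E_0(\rho)/\rho>R$. For $x\ge0$, we have $1-e^{-x}\ge x-\min\{x,x^2/2\}\ge x-x^\rho$. Corollary 1 and $\mathbb E\mu=2\Sigma$ give
$$
\Sigma-\tfrac12\mathbb E\mu^\rho\le P_e\le\Sigma .
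$$
By Minkowski's inequality and Lemma 1,
$$
\mathbb E\mu^\rho\le(1+\rho)e^{-JE_0(\rho)}\Big(\sum_{j\ge1}e^{-j\ell(E_0(\rho)/\rho-R)}\Big)^\rho\le Ce^{-JE_0(\rho)} .
$$
Apply (14) with $R_0<R'<E_0(\rho)$. Then $\Sigma\ge c'e^{-(J+\ell)R'}$, so $\mathbb E\mu^\rho/\Sigma\to0$ uniformly in $n$.

### B. Part (ii): Preparation

With $R_0<R'<R$, (14) gives $M_1\mathscr F(L_1)\ge\frac{c'}2e^{d\ell(R-R')-JR'}$. This is at least $1$ when $d\ge C_3J$ and $C_3$ is large. Hence $P_e^{\rm Spinal}=1$.

Let $Z_0$ be minus the sum of $\imath$ over the $J$ extra symbols, and let $Z_j=j\ln B-\imath_{d-j+1}$ for $j\ge1$. The increments of $(Z_j)$ are independent copies of a nonconstant variable $\Delta$, and they are independent of $Z_0$. We extend the walk to all $j$ with further independent copies. By (12) and $E_0(\rho)=\rho R$, we have $\mathbb Ee^{\rho\Delta}=1$.

Define $\widetilde\Pr$ by weighting each input–output pair by $e^{E_0(\rho)-\rho\imath}$. Under $\widetilde\Pr$ the pairs remain independent, and $X$ given $Y$ has probabilities $2^{-c}e^{\imath(x,Y)}$. For an event $\mathcal E_j$ determined by the last $j$ segments,
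$$
\Pr(\mathcal E_j)=e^{-JE_0(\rho)}\,\widetilde{\mathbb E}\big[e^{-\rho Z_j}\mathbf 1_{\mathcal E_j}\big].\tag{15}
$$

### C. Part (ii): Upper Bound

*Step 1: a factor $J^{-1/2}$ in the pairwise probability.* For $\delta>0$, write $\mathcal Q(\xi)=\sup_u\Pr(u\le\xi\le u+\delta)$. The Kolmogorov–Rogozin inequality [19] states that independent real variables satisfy
$$
\mathcal Q\Big(\sum_i\xi_i\Big)\le C\Big(\sum_i(1-\mathcal Q(\xi_i))\Big)^{-1/2}
$$
with an absolute constant $C$.

Call an output $Y$ *good* if $\mathcal Q(\imath(X,Y))\le1-\delta$ under the tilted law of $X$ given $Y$. Every output with nonconstant $w(\cdot,Y)$ is good for small enough $\delta$. Fix $\delta$ so that good outputs have tilted probability $\alpha>0$. Let $K$ count the good outputs among the $J$ extra ones.

Tilt the fresh symbols in the definition of $q_a$. Then $q_a$ is the tilted conditional mean of $e^{-\imath_a'}\mathbf 1\{\imath_a'>\imath_a+\eta\ln U\}$. Cutting the range of $\imath_a'$ into intervals of length $\delta$ and summing a geometric series gives
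$$
q_a\le CU^{-\eta}e^{-\imath_a}(1+K)^{-1/2}.
$$
Hence
$$
\mu\le\zeta\sum_{j\ge0}e^{Z_j-Z_0},\qquad \zeta=CU^{-\eta}e^{Z_0}(1+K)^{-1/2},\tag{16}
$$
and $\zeta$ is independent of the walk $(Z_j-Z_0)$.

*Step 2: the sum over segments.* Fix $z>0$ and put $\xi_j=ze^{Z_j-Z_0}$. We prove the following elementary form of the power-law tail bound for such sums (compare [21]):
$$
\mathbb E\min\Big\{1,\sum_j\xi_j\Big\}\le Cz^\rho .\tag{17}
$$
The sequence $\xi_j^\rho$ is a nonnegative martingale, so $\Pr(\sup_j\xi_j\ge x)\le(z/x)^\rho$. By strict Jensen, $\lambda'=\mathbb Ee^{\rho\Delta/2}<1$.

Suppose that $\xi_j$ enters an interval $[e^{-m-1},e^{-m})$. From that time on, its expected number of visits to the interval is at most
$$
\sum_{j\ge0}\Pr(Z_j-Z_0\ge-1)\le\frac{e^{\rho/2}}{1-\lambda'} .
$$
Separating the event $\{\sup_j\xi_j\ge1\}$, we bound the left side of (17) by
$$
z^\rho+C\sum_{m\ge0}e^{-m}(ze^{m+1})^\rho .
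$$
The series converges because $\rho<1$. This proves (17).

*Step 3: conclusion.* By (6), (16) and (17),
$$
P_e\le C\,\mathbb E\zeta^\rho\le Ce^{-JE_0(\rho)}\,\widetilde{\mathbb E}(1+K)^{-\rho/2}.
$$
Under $\widetilde\Pr$, $K$ is binomial with parameters $J$ and $\alpha$, so $\widetilde{\mathbb E}(1+K)^{-1}\le1/(\alpha J)$. Jensen's inequality gives the upper bound.

### D. Part (ii): Lower Bound

*Step 1: a first passage time.* We have $\imath\le c\ln2$ and $\widetilde{\mathbb E}e^{-\imath}=1$, so $\imath$ has finite tilted variance. Also $\widetilde{\mathbb E}e^{\rho\imath}=e^{\rho R}$. By strict Jensen, $\bar\imath=\widetilde{\mathbb E}\imath$ lies in $(0,R)$. Thus $Z_j$ has tilted mean $j\nu-J\bar\imath$, where $\nu=\ell(R-\bar\imath)>0$.

Put $b=\frac12\ln J$, $j_0=J\bar\imath/\nu$ and $\tau=\min\{j:Z_j>b\}$. We claim that, for a suitable constant $A\ge1$ and all large $J$, the following hold together with tilted probability at least $3/4$:
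$$
|\tau-j_0|\le A\sqrt J,\qquad Z_\tau\in\mathcal I:=(b,b+A].\tag{18}
$$
By Kolmogorov's maximal inequality, with probability at least $7/8$ the walk stays within $O(\sqrt J)$ of its mean for all $j\le2j_0$. This gives $Z_0\le b$ and the first condition.

For the second condition we use Lorden's inequality [20]. For a walk started at $0$ with i.i.d. steps $\Delta$ of positive mean, the expected overshoot of any nonnegative level is at most $\mathbb E(\Delta_+)^2/\mathbb E\Delta$. Apply this under $\widetilde\Pr$, given $Z_0\le b$. By Markov's inequality, the overshoot exceeds $A$ with probability at most $1/8$ once $A$ is large. This proves the claim.

*Step 2: an event of the required probability.* Let $\mathcal W$ be the set of integers within $A\sqrt J$ of $j_0$. It has at most $3A\sqrt J$ elements, and it lies in $[1,d]$ when $C_3$ is large. Put
$$
\kappa_j=\widetilde\Pr(Z_j\in\mathcal I\mid\mathbf Y),\qquad \epsilon=\frac1{12A\sqrt J}.
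$$
Conditioning on $\mathbf Y$ shows that $\widetilde\Pr(Z_j\in\mathcal I,\ \kappa_j<\epsilon)\le\epsilon$. Together with (18), this shows that the disjoint events
$$
\mathcal E_j=\{\tau=j,\ Z_j\in\mathcal I,\ \kappa_j\ge\epsilon\},\qquad j\in\mathcal W,
$$
have total tilted probability at least $1/2$. Each $\mathcal E_j$ is determined by the last $j$ segments. By (15), their union $\mathcal E$ satisfies
$$
\Pr(\mathcal E)\ge\tfrac12e^{-\rho A}J^{-\rho/2}e^{-JE_0(\rho)} .\tag{19}
$$

*Step 3: $\mu$ is bounded below on this event.* Suppose that $\mathcal E_j$ occurs and $U<e^{-A/\eta}$, and let $a=d-j+1$. Any fresh word with $j\ln B-\imath_a'\in\mathcal I$ satisfies $\imath_a'-\imath_a>-A>\eta\ln U$. Therefore
$$
q_a\ge\Pr(j\ln B-\imath_a'\in\mathcal I\mid\mathbf Y)=\widetilde{\mathbb E}\big[e^{-\imath_a}\mathbf 1\{Z_j\in\mathcal I\}\mid\mathbf Y\big]\ge B^{-j}\sqrt J\,\kappa_j .
$$
It follows that $\mu\ge M_aq_a\ge1/(24A)$. Since $U$ is independent of $\mathcal E$, the first inequality in (6) gives
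$$
P_e\ge\tfrac12\big(1-e^{-1/(24A)}\big)e^{-A/\eta}\Pr(\mathcal E).
$$
Now (19) completes the proof. ∎

## Appendix C: Proof of Theorem 6

*Lower bound.* Fix the hash functions. In segment $i$, messages share their symbols when they share a spine value. The partition by prefixes refines this partition. Lemma 2 and (1) give $P_e^{(v)}\ge P_e$.

*Upper bound.* Break ties lexicographically and fix the transmitted message. Call $(\mathbf m_a,\dots,\mathbf m_b)$ a *detour* if the following three conditions hold when it is started from the correct spine value at $a-1$:

- the segment $\mathbf m_a$ is wrong;
- its spine values at $a,\dots,b-1$ are wrong;
- its spine value at $b$ is correct.

Let $\mathcal D$ be the event that some detour is at least as likely as the transmitted word on segments $a,\dots,b-1$. This includes every detour with $a=b$.

For given $a\le b$ there are at most $B^{b-a+1}$ candidates. Each is a detour with probability at most $2^{-v}$. The hash functions are independent of $(\mathbf X,\mathbf Y)$. Given the hash functions and $(\mathbf X,\mathbf Y)$, the symbols of a detour on segments $a,\dots,b-1$ are independent and uniform. By Markov's inequality and (12), the pair $(a,b)$ contributes at most
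$$
\mathbb E\min\big\{1,\ B^{b-a+1}2^{-v}e^{-(\imath_a-\imath_b)}\big\}\le\big(B^{b-a+1}2^{-v}\big)^\rho e^{-(L_a-L_b)E_0(\rho)}
$$
to $\Pr(\mathcal D)$. So $\Pr(\mathcal D)$ is at most the sum in (13).

Outside $\mathcal D$, replacing a detour by the transmitted segments strictly increases the likelihood of a message. A wrong ML decision must then belong to the set $\mathcal U$ of messages whose spine values are all wrong from their first wrong segment onward.

Condition on the hash functions and on $(\mathbf X,\mathbf Y)$. From its first wrong segment onward, a message in $\mathcal U$ uses independent uniform symbols indexed by wrong spine values. It loses to the transmitted message exactly when its likelihood on those segments lies in an interval $(0,t)$ or $(0,t]$, according to the tie rule.

By Lemma 2, indexing these symbols by prefixes instead can only increase the probability that some message in $\mathcal U$ wins. After this change, the probability is at most the conditional error probability of the ideal ensemble. Averaging gives $P_e^{(v)}\le P_e+\Pr(\mathcal D)$. ∎
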